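# Toeplitz Eigenvalues and the Growth of Lagrange Multipliers in $L^p$ Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limber and Goodrich showed that the positivity constraint in minimum $L^p$ spectral estimation has a Lagrange multiplier in $L^q$ whenever some feasible density is positive almost everywhere. We determine how large this multiplier can be, for $1<p<\infty$ and the lags $0,\dots,n$ on the circle. For a fixed density, its norm is $o(n^{1/p}/\lambda_n)$, where $\lambda_n$ is the least eigenvalue of the Toeplitz matrix of the data. This bound cannot be improved at any subexponential rate of decay of $\lambda_n$, nor under Slater's condition. Up to a power of $n$, it is attained infinitely often by every density that has a zero of infinite order and fails to be $C^\infty$ on some arc where it is bounded away from zero.

**Key Words.** Lagrange multipliers, quasi interiors, spectral estimation, Toeplitz matrices, Hardy spaces.

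## 1. Introduction

Our subject is the positive spectral estimation problem with a growing number of lags. Let $1<p<\infty$ and $1/p+1/q=1$. Integrals are taken over the circle with normalized Lebesgue measure, and $\mathcal T_n$ is the space of real trigonometric polynomials of degree at most $n$. By a *density* we mean a point in the quasi interior of the positive cone, that is, an $x\in L^p$ with $x>0$ a.e. The estimate $x_n$ of $x$ is the solution of

$$v_n=\min\Big\{(1/p)\|y\|_p^p:\ y\ge 0,\ \int yQ=\int xQ\ \text{ for all }Q\in\mathcal T_n\Big\}.\tag{1}$$

Limber and Goodrich (Ref. 1) proved that the constraint $y\ge0$ has a Lagrange multiplier $z_n\in L^q$, although $x$ need not be bounded away from zero. Their theorem gives no bound on $z_n$. The bound that comes with Slater's condition,

$$\|z_n\|_1\le \|x\|_p^p/\operatorname{ess\,inf}x,$$

is empty for exactly those densities that the quasi interior adds. We ask how far the existence theorem can be made quantitative. The answer involves the least eigenvalue $\lambda_n=\lambda_n(x)$ of the Toeplitz matrix $(\hat x(j-k))_{j,k=0}^n$. This number is positive, is at least $\operatorname{ess\,inf}x$, and depends only on the data.

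Section 2 collects preliminary facts. In Section 3, we prove a lower bound valid for every density. It shows that a zero of infinite order, together with any failure of smoothness where $x$ is bounded away from zero, forces $\|z_n\|_1\ge n^{-A}/\lambda_n$ for some $A$ and infinitely many $n$.

In Section 4, we prove the upper bounds

$$\|z_n\|_1\le C_p\|x_n\|_p^p/\lambda_n,\qquad \|z_n\|_r=o(n^{1-1/r}/\lambda_n),\quad 1\le r\le\infty,$$

where $C_p$ is independent of $n$ and $x$. The same argument produces a feasible point above $(1-\epsilon)\lambda_n$ with norm at most $C_p\epsilon^{-1/(2q)}\|x\|_p$, and this exponent is exact. Section 5 shows that the little $o$ cannot be replaced by any rate, and Section 6 treats special cases.

Goodrich and Steinhardt (Ref. 2) and Cole and Goodrich (Ref. 3) obtained multipliers from Slater's condition in $L^\infty$. Ref. 1 removed that condition by means of the duality theory of Borwein and Lewis (Ref. 4). The work on increasing $n$ that we know of, such as Refs. 5–7, concerns convergence of the estimates and of the optimal values. The use of $\lambda_n$ as a noise level is due to Pisarenko (Ref. 8), and the principle that dual solutions are controlled by the distance to infeasibility is familiar from Renegar (Ref. 9). We know of no earlier sharp result on the growth of $z_n$.

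## 2. Multipliers and Toeplitz Eigenvalues

By Theorem 5.1 of Ref. 1, there is a $z_n\ge0$ with $x_nz_n=0$ such that $x_n$ minimizes $(1/p)\|y\|_p^p-\int yz_n$ under the linear constraints alone. Hence $P_n=x_n^{p-1}-z_n$ belongs to $\mathcal T_n$, and

$$x_n=(P_n)_+^{q-1},\qquad z_n=(P_n)_-.\tag{2}$$

The multiplier is unique, since $P_n$ is determined by its values on $\{x_n>0\}$. Conversely, by convexity, a feasible function $P_+^{q-1}$ with $P\in\mathcal T_n$ is optimal. It is known that $x_n\to x$ in $L^p$ (Ref. 5). Since $\int(x-x_n)P_n=0$, we have

$$\int xz_n=\int(x-x_n)x_n^{p-1}\longrightarrow0.\tag{3}$$

By the Fejér–Riesz theorem,

$$\lambda_n=\min\Big\{\int xQ:\ Q\in\mathcal T_n,\ Q\ge0,\ \int Q=1\Big\}.\tag{4}$$

Thus $Q\mapsto\int(x-\lambda_n)Q$ is a positive functional on $\mathcal T_n$, and there is a measure $\sigma\ge0$ with

$$\int xQ=\lambda_n\int Q+\int Q\,d\sigma,\qquad Q\in\mathcal T_n.\tag{5}$$

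This is Pisarenko's decomposition. The measure $\sigma$ is carried by the zeros of a minimizer in (4), of which there are at most $n$. So (5) does not in general provide a feasible point in $L^p$.

**Lemma 2.1.** For fixed $n$, the polynomial $P_n$ depends continuously on the density $x$.

**Proof.** By (3), $\int x|P_n|\le2\|x\|_p^p$. Since $Q\mapsto\int x|Q|$ is a norm on $\mathcal T_n$, the polynomials belonging to a sequence of densities converging to $x$ are bounded. For any limit point $P$, the function $P_+^{q-1}$ is feasible for $x$, so $P=P_n$. □

**Lemma 2.2.** For every density, $\lambda_n=e^{-o(n)}$, and $\lambda_{n+1}\ge\lambda_n/9$ for large $n$.

**Proof.** Let $\varphi_k$ be the orthonormal polynomials on the circle for the weight $x$. Since $x>0$ a.e., Rakhmanov's theorem gives $|\varphi_{k+1}/\varphi_k|\to1$ uniformly on the circle (Ref. 10, Chapter 9). Hence

$$1/\lambda_n\le\sum_{k\le n}\|\varphi_k\|_2^2=e^{o(n)}.$$

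Also, $\|\varphi_{n+1}\|_2\le2\|\varphi_n\|_2\le2\lambda_n^{-1/2}$ for large $n$. If $f=g+c\varphi_{n+1}$ with $\deg g\le n$ and $\int x|f|^2=1$, it follows that $\|f\|_2\le3\lambda_n^{-1/2}$. □

We use the inequalities of Bernstein and Nikolskii for $Q\in\mathcal T_n$, $n\ge1$,

$$\|Q'\|_\infty\le n\|Q\|_\infty,\qquad\|Q\|_r\le Cn^{1-1/r}\|Q\|_1.$$

On a closed arc $J$, Videnskii's inequality $\max_J|Q'|\le C_Jn^2\max_J|Q|$ implies

$$\max_J|Q^{(j)}|\le C_{J,j}\,n^{2j+2}\int_J|Q|.\tag{6}$$

See Ref. 11 for these three inequalities, and Ref. 12 for standard facts on Hardy spaces and maximal functions.

For a real function or measure $f$, put

$$H[f](\zeta)=\int\frac{e^{it}+\zeta}{e^{it}-\zeta}\,f=\hat f(0)+2\sum_{k\ge1}\hat f(k)\zeta^k,\qquad|\zeta|<1.$$

Its real part is the Poisson integral $\Pi[f]$. If $f$ annihilates $\mathcal T_n$, then $H[f]$ vanishes at $0$ to order at least $n+1$. Trigonometric polynomials are regarded as Laurent polynomials in $\zeta=e^{it}$.

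## 3. A Lower Bound for Every Density

The product of an orthogonal polynomial on the line with its function of the second kind is the Cauchy transform of a positive measure. The next proof adapts this classical observation to the difference $P_{n+1}-P_n$.

**Theorem 3.1.** For every density and every $n$,

$$\|z_n\|_1+\|z_{n+1}\|_1\ \ge\ \frac{v_{n+1}-v_n}{6(2n+3)^2\lambda_n}-2\|x\|_p^{p-1}.\tag{7}$$

**Proof.** Let $R=P_{n+1}-P_n$, $d=x_{n+1}-x_n$, and $\Delta=\int Rd$. By (2), $Rd\ge0$ pointwise. The function $d$ annihilates $\mathcal T_n$, and $P_{n+1}$ is a subgradient at $x_{n+1}$ of the objective restricted to the cone. Therefore,

$$\Delta=\int P_{n+1}(x_{n+1}-x_n)\ge v_{n+1}-v_n.$$

We may assume $\Delta>0$.

Let $D=H[d]$. Then $RD\in H^2$, and its real part on the circle is $Rd$. For $|\zeta|=\rho$, Harnack's inequality gives

$$|R(\zeta)D(\zeta)|\ge\frac{1-\rho}{1+\rho}\,\Delta.$$

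Let $Q$ attain the minimum in (4). Then $QD\in H^2$ vanishes at $0$, so $QD=H[Qd]$. Since $\int Q|d|\le\int Q(x_n+x_{n+1})=2\lambda_n$,

$$|Q(\zeta)D(\zeta)|\le\frac{1+\rho}{1-\rho}\,2\lambda_n.$$

Take $\rho=(n+1)/(n+2)$ and divide, to obtain

$$|R(\zeta)|\ge\frac{\Delta\,|Q(\zeta)|}{2(2n+3)^2\lambda_n}.$$

On the circle $|\zeta|=\rho$, the mean of $|Q|$ is at least $\hat Q(0)=1$. The mean of $|R|$ is at most $\rho^{-n-1}\|R\|_1\le3\|R\|_1$, because $\zeta^{n+1}R$ is analytic. Finally, $\|R\|_1\le\|z_n\|_1+\|z_{n+1}\|_1+2\|x\|_p^{p-1}$. □

We say that $x$ has a *zero of infinite order* at $t_0$ if $\int_{|t-t_0|<\delta}x=O(\delta^k)$ for every $k$. Call a sequence *rapidly decreasing* if it is $O(n^{-k})$ for every $k$.

**Theorem 3.2.** Let the density $x$ have a zero of infinite order. Suppose that, on some open arc $J$, it is bounded away from zero and is not a.e. equal to a $C^\infty$ function. Then $\lambda_n$ is rapidly decreasing, and there is an $A$ such that

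$$\|z_n\|_1\ge n^{-A}/\lambda_n\qquad\text{for infinitely many }n.$$

**Proof.** For the first assertion, use a multiple of $\cos^{2n}((t-t_0)/2)$ in (4), and split the integral at $|t-t_0|=n^{-1/4}$.

Suppose that $v_{n+1}-v_n$ were rapidly decreasing. Then so is $\|x\|_p-\|x_n\|_p$. The function $(x+x_n)/2$ is feasible in (1), so its norm is at least $\|x_n\|_p$. Clarkson's inequalities now show that $\|x-x_n\|_p$ is rapidly decreasing. The same follows for $\|x^{p-1}-x_n^{p-1}\|_q$ and, by (3), for $\int_Jz_n$. Thus $\int_J|P_n-x^{p-1}|$ is rapidly decreasing.

By (6), the series $\sum(P_{n+1}-P_n)$ then converges with all its derivatives on closed subarcs of $J$. This makes $x^{p-1}$, and hence $x$, smooth on $J$, a contradiction.

Consequently, $v_{n+1}-v_n\ge n^{-k}$ for some $k$ and infinitely many $n$. For such $n$, the last term of (7) is eventually negligible, so one of $\|z_n\|_1$ and $\|z_{n+1}\|_1$ is at least $cn^{-k-2}/\lambda_n$. In the second case, use $\lambda_n\le9\lambda_{n+1}$. □

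## 4. Upper Bounds and Slater Points

We would like to use the measure in (5) as though it were a feasible function of controlled norm. The following inequality allows this. Throughout the section, constants depend only on $p$ unless stated otherwise.

**Theorem 4.1.** Let $0\le x\in L^p$, and let $\nu\ge0$ be a measure with $\int Q\,d\nu=\int xQ$ for all $Q\in\mathcal T_n$. Then, for all $P\in\mathcal T_n$ and $0<\epsilon\le1$,

$$\int P_+\,d\nu\le\epsilon\int xP_-+C_p\,\epsilon^{-1/(2q)}\|x\|_p\|P_+\|_q.\tag{8}$$

The majorant used below comes from the iteration of Rubio de Francia (Ref. 13). Analytic cutoff functions built from such majorants go back to Bourgain and Kislyakov; see Ref. 14. The stopping argument is that of Calderón and Zygmund.

**Proof.** We may assume $x\ne0$ and $P\ne0$. Write

$$E=\int xP_-+\|x\|_p\|P_+\|_q.$$

*Step 1. A majorant.* Let $M$ be the uncentered Hardy–Littlewood maximal operator, and let $\tilde f$ be the conjugate function of $f$. The sublinear operator $Sf=Mf+|\tilde f|$ has a finite norm $B$ on $L^p$. The function $w=\sum_{k\ge0}(2B)^{-k}S^kx$ satisfies

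$$w\ge x,\qquad\|w\|_p\le2\|x\|_p,\qquad Mw+|\tilde w|\le2Bw.$$

Hence $W=H[w]\in H^p$ satisfies $|W|\le B_1\operatorname{Re}W$ in the disk, where $B_1=1+2B$. For an arc $I$, let $|I|$ be its normalized measure, $w(I)=\int_Iw$, and $w_I=w(I)/|I|$. Then

$$w\ge w_I/(2B)\qquad\text{a.e. on }I.\tag{9}$$

*Step 2. A function in $H^1$.* Set

$$D=H[\nu-x],\qquad\omega=\frac D{D+2W}=1-\frac{2W}{D+2W}.$$

Since

$$\operatorname{Re}(D+2W)\ge\Pi[\nu]+\operatorname{Re}W,\tag{10}$$

the function $\omega$ is analytic and $|\omega|\le B_2=1+2B_1$. It vanishes at $0$ to order at least $n+1$, so $\int P\operatorname{Re}(W\omega)=0$. Almost everywhere on the circle, $\operatorname{Re}D\ge-x$, and thus

$$\operatorname{Re}(W\omega)=\frac{|D|^2w+2|W|^2\operatorname{Re}D}{|D+2W|^2}\ge w|\omega|^2-2B_1^2x.$$

Multiplying by $P_-$ and integrating gives

$$\int P_-w|\omega|^2\le2B_1^2\int xP_-+\int P_+\operatorname{Re}(W\omega)\le CE.$$

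Also, $\int P_+w|\omega|^2\le CE$ by Hölder's inequality. Therefore,

$$F=PW\omega^2\in H^1,\qquad\|F\|_1\le CE.\tag{11}$$

*Step 3. Stopping arcs.* For a large constant $K$, let $\mathcal I$ be the family of maximal half-open dyadic arcs with $\nu(I)>Kw(I)$. Off their union, $\nu\le Kw$ as measures. The total mass of $\nu$ is at most $\int w$, so (9), applied to the whole circle, gives $|I|<2B/K$. Maximality and (9), applied to the parent arc, give

$$\nu(I)\le4BK\,w(I),\qquad I\in\mathcal I.\tag{12}$$

Let $I\in\mathcal I$ have center $t_I$ and length $\ell=2\pi|I|$, and put $\zeta_I=(1-\ell)e^{it_I}$. With constants independent of $K$,

$$\Pi[\nu](\zeta_I)\ge cKw_I,\qquad|W(\zeta_I)|\le C\inf_IMw\le Cw_I.$$

By (10), we can fix $K=K(p)$ so that $\ell\le1/8$ and $|\omega(\zeta_I)|\ge1/2$ for all $I\in\mathcal I$.

*Step 4. The size of $P$ near a stopping arc.* Regard $P$ as an entire function of $t$, and let $m_I$ be its maximum modulus on the complex disk $|t-t_I|\le2\ell$. We claim that

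$$\sum_{I\in\mathcal I}\nu(I)\,m_I\le CE.\tag{13}$$

Let $\Lambda=(\Pi[|F|^{1/2}](\zeta_I))^2$, and let $\Omega$ be the part of the unit disk within distance $5\ell$ of $\zeta_I$. Applying (9) to a fixed dilate of $I$ shows that $|W|\ge cw_I$ on $\Omega$. Since $|F|^{1/2}\le\Pi[|F|^{1/2}]$ and $\log^+a\le2\sqrt a$, we obtain on $\Omega$

$$\log^+\frac{w_I|P|}\Lambda\le U,\qquad U=C+2\log\frac{B_2}{|\omega|}+2\Lambda^{-1/2}\,\Pi[|F|^{1/2}].$$

The function $U$ is nonnegative and superharmonic in the whole unit disk, and $U(\zeta_I)\le C$. Let $\psi$ be the automorphism of the disk exchanging $0$ and $\zeta_I$. Then $|\psi'|\ge c/\ell$ on $\Omega$. The area mean value inequality for $U\circ\psi$ yields

$$\int_\Omega U\,dA\le C\ell^2\int_{|\zeta|<1}U|\psi'|^2\,dA\le C\ell^2.$$

The map $t\mapsto e^{it}$ carries the upper half of the disk $|t-t_I|<4\ell$ injectively into $\Omega$, with Jacobian bounded below. Moreover, $|P(\bar t)|=|P(t)|$. So the subharmonic function $\log^+(w_I|P|/\Lambda)$ has area mean at most $C$ on this entire disk. It is therefore at most $C$ on $|t-t_I|\le2\ell$, which means that $w_Im_I\le C\Lambda$. By (12),

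$$\nu(I)\,m_I\le C|I|\Lambda\le C\int_I\big(M(|F|^{1/2})\big)^2.$$

The arcs are disjoint, so (13) follows from (11) and the boundedness of $M$ on $L^2$.

*Step 5. Averaging.* Let $0<\eta\le1/2$. On each $I\in\mathcal I$, define $A_\eta f$ to be the supremum, over $t\in I$, of the mean of $|f|$ on $[t-\eta\ell,t+\eta\ell]$. Set $A_\eta f=0$ elsewhere. This sublinear operator has norm at most $1$ on $L^\infty$, and $A_\eta f\le\eta^{-1}Mf$. By the weak type $(1,1)$ of $M$ and Marcinkiewicz interpolation, its norm on $L^q$ is at most $C\eta^{-1/q}$.

Cauchy's estimate gives $|P''|\le2m_I/\ell^2$ for $|t-t_I|\le\ell$. Averaging Taylor's formula over a symmetric interval, we get $P_+\le A_\eta P_++\eta^2m_I$ on $I$. By Step 3 and (13),

$$\begin{aligned}\int P_+\,d\nu&\le K\int wP_++C\int wA_\eta P_++C\eta^2E\\&\le C_1\eta^2\int xP_-+C\eta^{-1/q}\|x\|_p\|P_+\|_q.\end{aligned}$$

We may take $C_1\ge4$. The choice $\eta=(\epsilon/C_1)^{1/2}$ proves (8). □

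**Theorem 4.2.** For every density and every $n$,

$$\|z_n\|_1\le C_p\|x_n\|_p^p/\lambda_n.\tag{14}$$

For every fixed density and $1\le r\le\infty$,

$$\|z_n\|_r=o(n^{1-1/r}/\lambda_n),\qquad n\to\infty.\tag{15}$$

**Proof.** Take $\nu=\lambda_n+\sigma$ from (5). Since $\int|P|\,d\nu=2\int P_+\,d\nu-\int xP$, Theorem 4.1 with $\epsilon=1$ gives

$$\lambda_n\|P\|_1\le C\Big(\int xP_-+\|x\|_p\|P_+\|_q\Big),\qquad P\in\mathcal T_n.\tag{16}$$

The same holds with $x_n$ in place of $x$, as they have the same data. Taking $P=P_n$ and using $x_nz_n=0$ proves (14).

Given $\eta>0$, choose a trigonometric polynomial $V\ge0$ with $\|V-x^{p-1}\|_q<\eta$. For large $n$, the polynomial $P=P_n-V$ lies in $\mathcal T_n$ and satisfies

$$z_n\le|P|,\qquad P_+\le|x_n^{p-1}-V|,\qquad P_-\le|x_n^{p-1}-V|+z_n.$$

By (3) and (16), $\limsup\lambda_n\|P_n-V\|_1\le C\eta\|x\|_p$. Nikolskii's inequality now gives (15), since $\eta$ is arbitrary. □

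Together with Theorem 3.2, this gives an exact growth exponent.

**Corollary 4.1.** Under the hypotheses of Theorem 3.2, for $1\le r\le\infty$,

$$\limsup_{n\to\infty}\frac{\log\|z_n\|_r}{\log(1/\lambda_n)}=1.$$

Theorem 4.1 also measures the cost of passing from a quasi-interior point to a Slater point. By (4), no feasible function has essential infimum greater than $\lambda_n$.

**Theorem 4.3.** For every density, every $n$, and $0<\epsilon<1$, problem (1) has a feasible point $y$ with

$$y\ge(1-\epsilon)\lambda_n,\qquad\|y\|_p\le C_p\,\epsilon^{-1/(2q)}\|x\|_p.$$

Unless $\hat x(1)=\dots=\hat x(n)=0$, every feasible $y\ge(1-\epsilon)\lambda_n$ satisfies $\|y\|_p\ge c\,\epsilon^{-1/(2q)}$, where $c=c(x,n,p)>0$.

**Proof.** By (5) and (8), for $P\in\mathcal T_n$,

$$\int\big(x-(1-\epsilon)\lambda_n\big)P=\epsilon\int xP+(1-\epsilon)\int P\,d\sigma\le N\|P_+\|_q,$$

where $N=C\epsilon^{-1/(2q)}\|x\|_p$. By the Hahn–Banach theorem, this functional extends to $L^q$ under the same sublinear bound. The extension is represented by some $g\ge0$ with $\|g\|_p\le N$. Take $y=g+(1-\epsilon)\lambda_n$, and note that $\lambda_n\le\|x\|_p$.

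For the converse, constants may depend on $x$ and $n$. The hypothesis means that $\sigma\ne0$. Let $Q=\prod_j(1-\cos(t-t_j))$, where the $t_j$ are the atoms of $\sigma$. The function $g=y-(1-\epsilon)\lambda_n\ge0$ has mass at least that of $\sigma$, while $\int gQ=\epsilon\lambda_n\int Q$. So half of its mass lies in a set $\{Q\le C\epsilon\}$, which has measure $O(\epsilon^{1/2})$. Now apply Hölder's inequality. □

## 5. Sharpness of the Upper Bound

We show first that a narrow peak, placed where the density is small, must be reproduced by the estimate. The curvature that this requires of $P_n$ makes the multiplier large.

**Lemma 5.1.** Given $\eta,L>0$, there are $c>0$ and $n_0$, depending only on $p,\eta,L$, with the following property. Let $n\ge n_0$, and let $u$ be a density with $\|u\|_p\le L$. Suppose that $Q\in\mathcal T_{n-1}$, $0\le Q\le1=Q(t_0)$, and

$$\int uQ\,(1-\cos(t-t_0))\le\theta\le Ln^{-3}.$$

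Then there is a $\phi\ge0$ with $\|\phi\|_p=\eta$ such that the multiplier of $x=u+\phi$ satisfies $z_n\ge c/(n^2\theta)$ on a closed arc of length $1/n$.

**Proof.** Take $t_0=0$. Let $\phi$ equal $\eta(\delta/\pi)^{-1/p}$ on $[-\delta,\delta]$ and zero elsewhere, with $\delta$ determined by

$$\delta^2\int\phi=\eta\,\delta^2(\delta/\pi)^{1/q}=4\theta.$$

Since $2+1/q<3$, we have $\delta\le1/(2n)$ for large $n$. Bernstein's inequality then gives $Q\ge1/2$ on $[-\delta,\delta]$.

The polynomial $V=Q\cdot(\cos t-\cos2\delta)\in\mathcal T_n$ is at least $\delta^2/2$ on $[-\delta,\delta]$, and

$$-Q\,(1-\cos t)\le V\le2\delta^2\,1_{[-2\delta,2\delta]}.$$

Consequently,

$$2\delta^2\int_{[-2\delta,2\delta]}x_n\ge\int x_nV=\int xV\ge2\theta-\theta=\frac{\delta^2}4\int\phi.$$

Hence $\max x_n\ge c\delta^{-1/p}$, and $h=\max P_n\ge c\delta^{-1/q}$.

Let $N=\|P_n\|_\infty$. Since $|P_n''|\le n^2N$, we have $P_n\ge h/2$ on an arc of length $n^{-1}\sqrt{h/N}$. But $\int(P_n)_+^q\le(L+\eta)^p$, so

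$$N\ge c\,h^{2q+1}/n^2\ge c/(n^2\theta).$$

Finally, $|P_n|\ge N/2$ on a closed arc of length $1/n$. If $P_n$ were positive there, we would have $N\le Cn^{1/q}$. This is impossible for large $n$, since $\theta\le Ln^{-3}$ gives $N\ge cn$. □

A density $w$ is *doubling* if there is a constant $C_w$ such that $w(2I)\le C_w\,w(I)$ for all arcs $I$. For such $w$, Mastroianni and Totik (Ref. 15) proved that

$$\int w|Q|\asymp\int w^{(n)}|Q|,\qquad w^{(n)}(t)=n\,w([t-1/n,t+1/n]),\tag{17}$$

for all $Q\in\mathcal T_n$, with constants independent of $n$ and $Q$.

**Theorem 5.1.** Let $0<\epsilon_n\to0$, and consider either of the following situations.

(a) The sequence $a_n>0$ tends to zero with $a_n=e^{-o(n)}$, and $X$ is the set of all densities.

(b) The density $w$ is doubling, $a_n=\lambda_n(w)/2$, and $X=\{x\in L^p:x\ge w\}$.

Then, for every $x$ in a dense $G_\delta$ subset of $X$, there are infinitely many $n$ for which

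$$\lambda_n(x)>a_n\quad\text{and}\quad\|z_n\|_r\ge\epsilon_n\,n^{1-1/r}/a_n\quad\text{for all }1\le r\le\infty.$$

**Proof.** In (b), $X$ is closed in $L^p$. In (a), it is the intersection over $j$ of the relatively open subsets of the positive cone on which $|\{x=0\}|<1/j$. So $X$ is a Baire space in both cases.

Let $O_n$ consist of those $x\in X$ for which $\lambda_n(x)>a_n$ and $z_n>2\pi\epsilon_nn/a_n$ on some closed arc of length $1/n$. Such $x$ satisfy the stated inequalities, and $O_n$ is open by Lemma 2.1. It suffices to show that any given ball in $X$ meets $O_n$ for all large $n$.

Put $w_n=2a_n$ in (a) and $w_n=w$ in (b), so that $\lambda_n(w_n)=2a_n$. There are points $t_n$ and a fixed integer $k\ge2$ such that

$$\int w_n\,(1+n|t-t_n|)^{2-2k}\le Ca_n/n,\tag{18}$$

where distance is measured on the circle. In (a), this is immediate. In (b), let $t_n$ minimize $w^{(n)}$. By (4) and (17), $w([t_n-1/n,t_n+1/n])\le Ca_n/n$. Summing over dyadic dilates of this arc proves (18) once $2^{2k-2}>C_w$.

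Let $m=\lfloor n/(k+1)\rfloor$, and define $Q\in\mathcal T_{n-1}$ by

$$Q(t_n+s)=\Big(\frac{\sin(ms/2)}{m\sin(s/2)}\Big)^{2k}\cos^{2m}(s/2).\tag{19}$$

Then $0\le Q\le1=Q(t_n)$, and $Q(t_n+s)\le C(1+n|s|)^{-2k}$ for $|s|\le\pi$.

Fix $x^0\in X$ and $\eta>0$. Let $g=x^0$ in (a) and $g=x^0-w$ in (b). Choose a small $\rho>0$ so that $g$ has $L^p$ norm less than $\eta$ on every arc of length $2\rho$, and set

$$u=w_n+g\,1_{\{|t-t_n|>\rho\}}.$$

For large $n$, we have $\|u-x^0\|_p\le2\eta$ and, by (18),

$$\int uQ\,(1-\cos(t-t_n))\le Ca_nn^{-3}+2\|g\|_1\cos^{2m}(\rho/2)\le C'a_nn^{-3}.$$

The last step uses $a_n=e^{-o(n)}$, which in (b) follows from Lemma 2.2.

Apply Lemma 5.1 with $\theta=C'a_nn^{-3}$. It gives an $x=u+\phi\in X$ within $3\eta$ of $x^0$ such that $z_n\ge cn/a_n$ on a closed arc of length $1/n$, with $c$ independent of $n$. Since $x\ge w_n$, we also have $\lambda_n(x)\ge2a_n$. Thus $x\in O_n$ for large $n$. □

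## 6. Special Cases

*Slater's Condition.* If $x\ge1$, then $\|z_n\|_1\to0$ and $\|z_n\|_q=o(n^{1/p})$. By Theorem 5.1(b) with $w=1$, the latter bound is best possible. Even for a Slater point, the multipliers need not stay bounded in the space $L^q$ where Ref. 1 produces them.

*Zeros of Finite Order.* Let $w=|t|^\gamma$ on $[-\pi,\pi]$, with $\gamma>0$. Relation (17) and the test polynomial (19), with $k$ large, give $\lambda_n(w)\asymp n^{-\gamma}$. Over the densities $x\ge w$, the best possible bound is therefore $\|z_n\|_q=o(n^{\gamma+1/p})$.

*Zeros of Infinite Order.* The density $e^{-1/|t|}$ on $[-\pi,\pi]$ has a zero of infinite order at $0$ and a corner at $\pi$. By Theorem 3.2, for every $p$ its multipliers grow faster than any power of $n$ along a subsequence.

*The Whole Quasi Interior.* By Lemma 2.2 and Theorem 4.2, $\|z_n\|_q\le e^{o(n)}$ for every density. By Theorem 5.1(a), any prescribed subexponential sequence is exceeded infinitely often for a generic density.

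*Lattice Bounds.* Suppose that $\alpha,\beta\in L^p$ and $\alpha<x<\beta$ a.e., and replace $y\ge0$ in (1) by $\alpha\le y\le\beta$. By Theorem 6.1 of Ref. 1,

$$x_n=\alpha\vee\big(\operatorname{sign}(P_n)|P_n|^{q-1}\big)\wedge\beta,$$

and the positive and negative parts of $z_n=\operatorname{sign}(x_n)|x_n|^{p-1}-P_n$ are multipliers for the two bounds. Inequality (7) remains true with $\lambda_n$ replaced by $\min\{\lambda_n(x-\alpha),\lambda_n(\beta-x)\}$. Indeed, $Rd\ge0$ still holds, and $|d|$ is bounded both by $(x_n-\alpha)+(x_{n+1}-\alpha)$ and by $(\beta-x_n)+(\beta-x_{n+1})$. The rest of the proof is unchanged.

Our upper bounds concern only the positivity constraint, and all the results use consecutive lags on the circle. We have not determined the best power of $n$ in (7), or whether Theorem 5.1(b) holds without the doubling hypothesis.

## References

1. LIMBER, M. A., and GOODRICH, R. K., *Quasi Interiors, Lagrange Multipliers, and $L^p$ Spectral Estimation with Lattice Bounds*, Journal of Optimization Theory and Applications, Vol. 78, No. 1, 1993.
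2. GOODRICH, R. K., and STEINHARDT, A. O., *$L_2$ Spectral Estimation*, SIAM Journal on Applied Mathematics, Vol. 46, pp. 417–426, 1986.
3. COLE, R. E., and GOODRICH, R. K., *$L^p$ Spectral Estimation with an $L^\infty$ Upper Bound*, Journal of Optimization Theory and Applications, Vol. 76, pp. 321–355, 1993.
4. BORWEIN, J. M., and LEWIS, A. S., *Partially Finite Convex Programming, Parts I and II*, Mathematical Programming, Vol. 57, pp. 15–83, 1992.
5. BORWEIN, J. M., and LEWIS, A. S., *On the Convergence of Moment Problems*, Transactions of the American Mathematical Society, Vol. 325, pp. 249–271, 1991.
6. HUANG, W., PhD Thesis, Dalhousie University, Halifax, Nova Scotia, 1993.
7. HENRION, D., LASSERRE, J. B., and MEVISSEN, M., *Mean Squared Error Minimization for Inverse Moment Problems*, arXiv:1208.6398, 2012.
8. PISARENKO, V. F., *The Retrieval of Harmonics from a Covariance Function*, Geophysical Journal of the Royal Astronomical Society, Vol. 33, pp. 347–366, 1973.
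9. RENEGAR, J., *Some Perturbation Theory for Linear Programming*, Mathematical Programming, Vol. 65, pp. 73–91, 1994.
10. SIMON, B., *Orthogonal Polynomials on the Unit Circle, Part 2*, American Mathematical Society, Providence, Rhode Island, 2005.
11. BORWEIN, P., and ERDÉLYI, T., *Polynomials and Polynomial Inequalities*, Springer-Verlag, New York, New York, 1995.
12. GARNETT, J. B., *Bounded Analytic Functions*, Academic Press, New York, New York, 1981.
13. RUBIO DE FRANCIA, J. L., *Factorization Theory and $A_p$ Weights*, American Journal of Mathematics, Vol. 106, pp. 533–547, 1984.
14. KISLYAKOV, S. V., *Interpolation of $H^p$ Spaces: Some Recent Developments*, Israel Mathematical Conference Proceedings, Vol. 13, pp. 102–140, 1999.
15. MASTROIANNI, G., and TOTIK, V., *Weighted Polynomial Inequalities with Doubling and $A_\infty$ Weights*, Constructive Approximation, Vol. 16, pp. 37–71, 2000.
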